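# Malleable Tasks with Arrival Times: A Quasi-Polynomial Approximation Scheme for Unary Data and APX-Hardness for Binary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ malleable tasks on $C$ identical machines over $d$ time slots. Each task has a value, an arrival time, a deadline, a workload and a parallelism bound, and the goal is to maximize the value of the completed tasks. We give a deterministic $(1-\epsilon)$-approximation that uses no extra machines and assumes nothing about slackness or parallelism. It runs in time $2^{\mathrm{poly}(\log(nCd)/\epsilon)}$, which is quasi-polynomial when $C$ and $d$ are given in unary. It allows values that depend on the completion time, and it yields a truthful mechanism when only these values are private. Some restriction on the numbers is needed: with $C$ and $d$ in binary the problem is APX-hard, even for arbitrarily large fixed slackness. For binary data and fixed deadlines, we show that the optimal welfare of $C$ machines can still be reached in quasi-polynomial time on $\lceil(1+\epsilon)C\rceil$ machines.

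## 1 Introduction

Many batch computations in a shared cluster can grow, shrink or pause while they run. Such a *malleable* task needs a fixed amount of work and can use any number of machines up to a parallelism bound. When the cluster cannot serve every request by its deadline, the scheduler has to select a most valuable feasible set. This is the social welfare maximization problem.

Wu and Loiseau [1] studied it when all tasks are available from the start. They characterized feasibility by a *boundary condition*, with one inequality per deadline. From it they derived a greedy $\frac{s-1}{s}$-approximation, where $s$ is the slackness, and a dynamic program whose running time is exponential in the number of deadlines.

If tasks arrive at different times, feasibility depends on arbitrary sets of slots. The problem then contains two problems that have been studied separately. With unit parallelism bounds, it is preemptive weighted throughput on identical machines. If every task needs its full parallelism throughout its window, it is unsplittable flow on a path with uniform capacity. We show that the approximability of the common generalization depends on how the numbers are encoded.

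### 1.1 Our Results

**Core result** (Section 3). We allow the tasks to be grouped into *bags* of alternatives. The tasks in a bag share an arrival time, and at most one of them may be selected.

> **Theorem 1.** For every $\epsilon>0$, a deterministic algorithm finds a schedule on $C$ machines with at least $1-\epsilon$ times the optimal welfare, using $2^{\mathrm{poly}(\log(nCd)/\epsilon)}$ arithmetic operations. Arrival times, deadlines, workloads, parallelism bounds and values are arbitrary.

This is a quasi-polynomial time approximation scheme (QPTAS) whenever $C$ and $d$ are at most quasi-polynomial in the input length. The problem is strongly NP-hard [15], so it remains hard under this restriction.

**Applications** (Section 4). The same guarantee and time bound hold when the value of a task is any non-increasing function of its completion time. If only these functions are private, the algorithm gives a deterministic truthful mechanism.

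**Binary data** (Sections 5 and 6). The next two results concern the problem without bags. Let $k$ be the largest parallelism bound.

> **Theorem 2.** There is a constant $\gamma_0>0$ with the following property. For all fixed integers $s,g\ge1$, it is NP-hard to achieve ratio $1-\gamma_0/(sg)$ on binary-encoded instances with slackness at least $s$ and $k\le C/g$.

> **Theorem 3.** For binary-encoded instances and every $\epsilon>0$, a deterministic algorithm finds a set of tasks that is feasible on $\lceil(1+\epsilon)C\rceil$ machines and is worth at least the optimum on $C$ machines. Its running time is $2^{\mathrm{poly}(\log n,1/\epsilon)}$ times a polynomial in the input length.

Thus binary data admit no QPTAS at exact capacity unless NP has quasi-polynomial time algorithms.

**Technical Difference.** The QPTAS for unsplittable flow [11] uses the fact that the tasks crossing a point have a monotone load on either side of it. This load can be rounded to a few steps.

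Malleable tasks can pause, so their load may rise and fall at every slot. Their parameters cannot simply be rounded either, because a task may be able to afford exactly the interruptions in its window and no more.

We therefore record only *histograms* of the load on a few intervals. We show that, after a small loss of value, every arrangement of these histograms supports the tasks. The necessary room comes from deleting a small fraction of the tasks that cause interruptions.

### 1.2 Related works

The model is due to Jain et al. [2,3], who studied truthful mechanisms for a common arrival time. Their ratio $\frac{C-k}{C}\cdot\frac{s-1}{s}$ was improved to $\frac{s-1}{s}$ in [1] and to $\frac{C-k}{C}$ in [4]. Arrival times have mainly been studied online [5,6], with guarantees that vanish as $s\to1$ and tend to $1/2$ as $s\to\infty$. We know of no earlier approximation scheme that allows both arrival times and arbitrary parallelism bounds.

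For unit parallelism bounds, Horn [7] expressed feasibility as a flow problem. One machine admits a pseudo-polynomial algorithm [8] and an FPTAS [9]. For any number of machines, Megow and Zondervan [10] obtain a ratio arbitrarily close to $1-e^{-1/2}$. For one machine, a common arrival time and time-dependent values, a QPTAS is given in [16].

For unsplittable flow on a path, Bansal et al. [11] gave a QPTAS for quasi-polynomially bounded data. The bound on the data was removed in [12], and a PTAS was found in [14]. Theorem 2 shows that the corresponding bound cannot be removed for malleable tasks.

We borrow the recursion on midpoints from [11], the idea of creating slack by deletion from [13], the shifting argument from [22], and the combination of guessing with vertex rounding from [17]. The enlargement of time sets in Lemma 6 follows an idea of Chen, Megow and Schewior [18].

## 2 Model and Problem Description

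There are $C$ machines, slots $1,\dots,d$, and a set $\mathcal T$ of $n$ tasks. Task $i$ has a rational value $v_i\ge0$ and four positive integer parameters: an arrival time $a_i$, a deadline $d_i$, a workload $D_i$ and a parallelism bound $k_i\le C$. Its *window* is the set of slots $I_i=[a_i,d_i]$, and we assume $D_i\le k_i|I_i|$. The slackness is $s=\min_i |I_i|/\lceil D_i/k_i\rceil$.

A *profile* assigns a real capacity $c(t)\ge0$ to each slot. A set $\mathcal S$ is *feasible under $c$* if there are real allocations $y_i(t)\in[0,k_i]$, zero outside $I_i$, such that
$$\sum_t y_i(t)=D_i\quad(i\in\mathcal S),\qquad \sum_{i\in\mathcal S}y_i(t)\le c(t)\quad\text{for all }t.$$
It is *feasible* if this can be done with integer allocations and $c\equiv C$. We seek a feasible set, with at most one task from each bag, that maximizes $v(\mathcal S)=\sum_{i\in\mathcal S}v_i$. We write $x^+=\max\{x,0\}$.

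**Lemma 1.** *Even for real workloads and parallelism bounds, the following are equivalent:*

- *(a) $\mathcal S$ is feasible under $c$.*
- *(b) $\sum_{i\in\mathcal S}(D_i-k_i|I_i\setminus X|)^+\le\sum_{t\in X}c(t)$ for every set $X$ of slots.*
- *(c) $\sum_{i\in\mathcal A}D_i\le\sum_t\min\{c(t),\sum_{i\in\mathcal A:\,t\in I_i}k_i\}$ for every $\mathcal A\subseteq\mathcal S$.*

*For integer data, a set that is feasible under a constant $c<C+1/d$ is feasible, and a maximum flow gives its schedule.*

The proofs of Lemmas 1–3, 6 and 7 are in the Appendix.

**Table 1. Main notation for Section 3**

| Notation | Explanation |
|---|---|
| $Q$, $\mathcal T_Q$ | a dyadic interval of slots and the tasks assigned to it |
| $H$ | the number of dyadic intervals containing a slot |
| $Z$, $z_0$ | the capacity levels and the smallest level |
| $\mathcal L_Q$, $\mathcal F_Q$ | the listed and the pooled tasks of $Q$ |
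| $r_Q$, $\bar r_Q$ | the capacity reserved for pooled tasks and its sorted form |
| $G_c(z,t)$ | the number of slots among the first $t$ at which $c<z$ |

## 3 Near-Optimal Schedule

We define *structured* sets of tasks and show that they are feasible. We then prove that some structured set is nearly optimal, and finally find the best one.

### 3.1 Structured Resource Utilization State

Part (i) of the next lemma is a form of the boundary condition of [1]. Part (ii) allows us to rearrange capacity.

**Lemma 2.** *Suppose that every window is a possibly empty prefix of $[1,\ell]$, and allow real workloads $0\le D_i\le k_i|I_i|$.*

*(i) The tasks are feasible under a constant $c$ if and only if*
$$\sum_i\big(D_i-k_i(|I_i|-t)^+\big)^+\le ct\qquad(t=1,\dots,\ell).$$

*(ii) Let $G_c(z,t)=|\{t'\le t:c(t')<z\}|$ and $\beta\in[0,1]$. Suppose that $(1-\beta)G_{c_1}+\beta G_{c_2}\le G_c$ for all $z$ and $t$. If the tasks are feasible under $c$, they are feasible under $(1-\beta)c_1+\beta c_2$.*

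**Lemma 3.** *Every feasible set has a real-valued schedule $y$ under $C$ that is* aligned*: whenever $t,q\in I_i\cap I_j$ and $y_i(t)<y_i(q)$, we have $y_j(t)\le y_j(q)$.*

**Nodes.** Assume that $d$ is a power of two and that $1/\epsilon$ is an integer. The dyadic intervals of slots are the *nodes* of a binary tree, and each slot lies in $H=1+\log_2d$ nodes. Let $\mathcal T_Q$ consist of the tasks for which $Q$ is the smallest node containing the window.

An internal node has two *halves*, and a leaf counts as a single half. Within a half we always order the slots **outward from the middle of $Q$**. The window of a task of $\mathcal T_Q$ then meets each half in a prefix. Given a schedule, we can split these tasks according to the work done in each half and apply Lemma 2 to the halves separately.

**Parameters.** Put
$$z_0=\frac1{4Hd},\qquad \omega=\frac{z_0}{n},\qquad \beta=\frac\epsilon H,\qquad \alpha=(1+\epsilon)^{-2}.$$
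The set $Z$ of *levels* consists of $z_0(1+\epsilon)^j$ for $j=0,1,\dots$, up to the first such number that is at least $C$. The *reservation values* are the numbers $\alpha((1-\beta)z+\beta z')$ with $z,z'\in Z$. Two further numbers $N_1$ and $M$, both $\mathrm{poly}(\log(nCd)/\epsilon)$, are fixed in Section 3.2.

**Definition 1.** A *plan* for $Q$ consists of:

- a list of at most $M$ tasks of $\mathcal T_Q$;
- a partition of $Q$ into at most $N_1$ intervals, called *pieces*, each within one half;
- a histogram for each piece, stating how many of its slots receive each reservation value.

A *realization* of the plan is a profile $r_Q$ on $Q$ with these histograms. The *sorted realization* $\bar r_Q$ is the one that is non-decreasing outward on each piece.

The sorted realization divides the pieces into at most $N_1|Z|^2$ intervals on which it is constant. We call these *steps*, and write $c_R$ for its value on step $R$. The *checkpoints* of $R$ are the numbers $\min\{|R|,\lfloor(1+\epsilon)^j\rfloor\}$ for $j\ge0$. There are $O(H/\epsilon)$ of them, and every integer $t\in[1,|R|]$ has a checkpoint in $[t,(1+\epsilon)t]$.

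**Definition 2.** A set $\mathcal F\subseteq\mathcal T_Q$ *satisfies* the plan if there are multiples $D_{i,R}$ of $\omega$, with $0\le D_{i,R}\le k_i|I_i\cap R|$ and $\sum_RD_{i,R}\ge D_i$, such that the functions
$$f_{i,R}(t)=\big(D_{i,R}-k_i(|I_i\cap R|-t)^+\big)^+$$
obey
$$\sum_{i\in\mathcal F}f_{i,R}(t)\le\frac{c_R\,t}{1+\epsilon}+z_0\tag{1}$$
for every step $R$ and each of its checkpoints $t$.

**Definition 3.** A set $\mathcal S$ is *structured* if every node has a plan such that the following hold.

- Each $\mathcal S\cap\mathcal T_Q$ is the disjoint union of the list of $Q$ and a set that satisfies its plan. We call these the *listed* and the *pooled* tasks.
- There are realizations $r_Q$ and a schedule $y$ of all listed tasks, in multiples of $\omega$, with
$$\sum_{i\text{ listed}}y_i(t)+\sum_{Q\ni t}r_Q(t)\le C+(H+1)z_0\qquad\text{for all }t.\tag{2}$$

**Proposition 1.** *Every structured set is feasible.*

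*Proof.* Fix a step $R$ of a node $Q$. Each $f_{i,R}$ is non-decreasing. Applying (1) at a checkpoint in $[t,(1+\epsilon)t]$ therefore gives $\sum_if_{i,R}(t)\le(c_R+z_0)t$ for all $t=1,\dots,|R|$. By Lemma 2(i) on each step, the pooled tasks of $Q$ are feasible under $\bar r_Q+z_0$.

Sorting puts the small values first in each piece, so $G_{r_Q+z_0}\le G_{\bar r_Q+z_0}$ on each half. By Lemma 2(ii), the pooled tasks are also feasible under $r_Q+z_0$.

By (2), the whole set is feasible under $C+(2H+1)z_0<C+1/d$. Lemma 1 completes the proof. ∎

### 3.2 Reaching the Structured State

**Proposition 2.** *Every feasible set $\mathcal S$ has a structured subset of value at least $(1-3\epsilon)v(\mathcal S)$.*

**Proof Overview.** Phase 1 deletes a few listed tasks to free capacity where the pooled load is low. Phase 2 shows that this capacity pays for sorting within a few pieces. Phase 3 deletes a few pooled tasks so that the rest satisfy the plan.

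Fix an aligned schedule $y$ of $\mathcal S$. Let $\mathcal L_Q$ consist of the $M$ most valuable tasks of $\mathcal S\cap\mathcal T_Q$, or all of them if there are fewer. Let $\mathcal F_Q$ consist of the others, and put $\mathcal L=\bigcup_Q\mathcal L_Q$.

For $t\in Q$, let $u_Q(t)=\sum_{i\in\mathcal F_Q}y_i(t)$, and let $b_Q(t)$ be the smallest level that is at least $u_Q(t)$. Then
$$u_Q\le b_Q\le(1+\epsilon)u_Q+z_0.\tag{3}$$

#### 3.2.1 Phase 1

Fix a half of $Q$ and a level $z$. A *$z$-dip* is a maximal interval of the half on which $b_Q<z$. It is *closed* if the half has another slot after it, and that slot is its *exit*. At most one $z$-dip of the half is not closed. A dip has *scale* $j$ if its length lies in $[2^j,2^{j+1})$.

For each half, level and scale, number the closed dips $1,2,\dots$ outward. Put $m=2H|Z|/\epsilon$. Given a residue $\xi$ modulo $m$, *select* all closed dips whose number is congruent to $\xi$. Delete every task of $\mathcal L$ whose window meets a selected dip but does not contain its exit.

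A dip can delete a task only if it contains one of the two end slots of the window. A slot lies in at most $H|Z|$ dips, so each task is deleted for at most $2H|Z|=\epsilon m$ residues. We fix $\xi$ so that the deleted value is at most $\epsilon v(\mathcal L)$.

Let $b_Q^*(t)$ be the maximum of $b_Q(t)$ and all levels $z$ for which $t$ lies in a selected $z$-dip of $Q$. Define
$$r_Q=\alpha\big((1-\beta)b_Q+\beta b_Q^*\big).$$
This profile takes reservation values. Let $\sigma(t)$ be $C$ minus the load of the surviving tasks of $\mathcal L$ at $t$.

**Lemma 4.** *For every slot $t$, $\sum_{Q\ni t}r_Q(t)\le\sigma(t)+Hz_0$.*

*Proof.* Since $y$ respects the capacity, $\sum_{Q\ni t}u_Q(t)\le\sigma(t)$.

Suppose that $t$ lies in a selected $z$-dip of $Q$ with exit $q$. Then $b_Q(t)<z\le b_Q(q)$, so $u_Q(t)<u_Q(q)$. Hence some $i\in\mathcal F_Q$ has $y_i(t)<y_i(q)$. Its window contains $q$ and meets the half in a prefix, so it also contains $t$.

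Every surviving $j\in\mathcal L$ with $t\in I_j$ has $q\in I_j$, and alignment gives $y_j(t)\le y_j(q)$. It follows that
$$\sigma(t)\ge\sigma(q)\ge u_Q(q).$$
By (3), $z\le(1+\epsilon)\sigma(t)+z_0$. The same bound holds for $b_Q(t)$, so $b_Q^*\le(1+\epsilon)\sigma+z_0$ on all of $Q$.

Summing over the $H$ nodes that contain $t$ gives
$$\sum_{Q\ni t}r_Q(t)\le\alpha(1+\epsilon)(1+\beta H)\sigma(t)+Hz_0=\sigma(t)+Hz_0.\qquad∎$$

#### 3.2.2 Phase 2

**Lemma 5.** *Each node $Q$ has a partition into at most $N_1=O(|Z|H^2m/\beta)$ pieces with the following property. For every permutation $\pi$ of $Q$ that maps each piece to itself, $\mathcal F_Q$ is feasible under $(r_Q\circ\pi)/\alpha$.*

*Proof.* We treat one half and omit the subscript $Q$.

*The pieces.* Define
$$n_1=1,\qquad n_{l+1}=n_l+1+\Big\lfloor\frac\beta2\Big\lfloor\frac{n_l}m\Big\rfloor\Big\rfloor.$$
Then $n_{l+1}\ge(1+\frac\beta{4m})n_l$, so only $O(Hm/\beta)$ of these numbers are at most $d$.

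For every level and scale, *mark* the closed dips numbered $n_1,n_2,\dots$. Also mark every dip that is not closed. Cut the half at both ends of each marked dip. There are $|Z|$ levels and at most $H$ scales, which gives the stated number of pieces.

For a piece $P$ and a level $z$, let $\Gamma_z(P)$ be the total length of the selected $z$-dips that lie entirely before $P$. We claim that
$$P\text{ lies within a }z\text{-dip},\quad\text{or}\quad|\{t\in P:b(t)<z\}|\le\beta\,\Gamma_z(P).\tag{4}$$

Suppose that $P$ does not lie within a $z$-dip. Then it meets no marked $z$-dip. Consider a scale $j$ for which $P$ meets some $z$-dip. The dips of this scale that it meets have consecutive numbers, all strictly between $n_l$ and $n_{l+1}$ for some $l$. Their total length is at most
$$2^{j+1}\cdot\frac\beta2\Big\lfloor\frac{n_l}m\Big\rfloor.$$
The dips numbered $1,\dots,n_l$ lie before $P$. At least $\lfloor n_l/m\rfloor$ of them are selected, and each has length at least $2^j$. Summing over the scales proves (4).

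*Feasibility.* Put $c_1=b\circ\pi$ and $c_2=b^*\circ\pi$. The tasks are feasible under $b$, so by Lemma 2(ii) it suffices to prove
$$(1-\beta)G_{c_1}(z,t)+\beta G_{c_2}(z,t)\le G_b(z,t).\tag{5}$$
All three profiles take values in $Z$, so we may assume $z\in Z$.

Let $t$ lie in the piece $P$, and let $t_0$ be the number of slots before $P$. The map $\pi$ permutes these $t_0$ slots. Also $b^*\ge b$ everywhere, and $b^*\ge z$ on the selected $z$-dips. Hence
$$G_{c_1}(z,t_0)=G_b(z,t_0),\qquad G_{c_2}(z,t_0)\le G_b(z,t_0)-\Gamma_z(P).$$
So (5) holds at $t_0$ with a margin of $\beta\Gamma_z(P)$.

From $t_0$ to $t$, the left side of (5) grows by at most
$$\min\big\{t-t_0,\ |\{t'\in P:b(t')<z\}|\big\}.$$
If $P$ lies within a $z$-dip, the right side grows by exactly $t-t_0$. Otherwise, (4) shows that the margin covers the growth. This proves (5). ∎

#### 3.2.3 Phase 3

The plan of $Q$ consists of the surviving tasks of $\mathcal L_Q$, the pieces of Lemma 5, and the histograms of $r_Q$. Let $N_2=O(N_1|Z|^2H/\epsilon)$ bound the number of inequalities (1) in a plan, and set $M=N_2/\epsilon$. This is not circular, because $N_1$ does not depend on $M$.

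*Proof of Proposition 2.* By Lemma 5, $\mathcal F_Q$ has a schedule under $\bar r_Q/\alpha$. Let $D_{i,R}$ be the work of task $i$ in step $R$ in this schedule. Lemma 2(i) gives $\sum_{i\in\mathcal F_Q}f_{i,R}(t)\le c_Rt/\alpha$.

Hence the vector with all coordinates equal to $(1+\epsilon)^{-3}$ lies in the polytope
$$\Big\{x\in[0,1]^{\mathcal F_Q}:\ \sum_ix_if_{i,R}(t)\le\frac{c_R\,t}{1+\epsilon}\ \text{ for all steps and checkpoints}\Big\}.$$
A vertex maximizing $\sum_iv_ix_i$ has at most $N_2$ fractional coordinates. Let $\mathcal F_Q'$ be the set of tasks whose coordinate is one. Every task of $\mathcal F_Q$ has value at most $v(\mathcal L_Q)/M$, so
$$v(\mathcal F_Q')\ge(1+\epsilon)^{-3}v(\mathcal F_Q)-\epsilon v(\mathcal L_Q).$$
Round each $D_{i,R}$ up to a multiple of $\omega$. The upper bounds on $D_{i,R}$ are preserved, since $1/\omega$ is an integer. The left side of (1) grows by at most $n\omega=z_0$. Thus $\mathcal F_Q'$ satisfies the plan.

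Likewise, round the allocations of the surviving listed tasks up to multiples of $\omega$ and remove any excess work. This adds at most $z_0$ to each slot, so Lemma 4 gives (2).

The surviving listed tasks and the sets $\mathcal F_Q'$ therefore form a structured set. Its value is at least
$$(1-2\epsilon)v(\mathcal L)+(1-3\epsilon)\sum_Qv(\mathcal F_Q)\ge(1-3\epsilon)v(\mathcal S).\qquad∎$$

### 3.3 Scheduling Algorithm

**Proposition 3.** *A most valuable structured set with at most one task per bag can be found with $2^{\mathrm{poly}(\log(nCd)/\epsilon)}$ operations.*

*Proof.* Let $A$ be a node with a plan, and let $Q\subseteq A$ be a node. The *counters of $A$ on $Q$* are:

1. for each listed task of $A$, its work within $Q$;
2. for each piece of $A$ and each reservation value, the number of slots of that piece in $Q$ that receive the value;
3. for each inequality (1) of $A$, the contribution to its left side from pooled tasks that *arrive* in $Q$.

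Every counter is additive over the two children of $Q$. The counters of $A$ on $A$ itself are *admissible* if type 1 equals the workloads, type 2 equals the histograms, and type 3 obeys (1).

The dynamic program has an entry for each node $Q$ and each choice of the plans of its proper ancestors and their counters on $Q$. The entry stores the largest attainable value of selected tasks arriving in $Q$. To compute it, enumerate a plan for $Q$ and admissible counters for that plan.

If $Q$ is internal, enumerate all divisions of the counters between its children, and add the two corresponding entries.

If $Q=\{t\}$ is a leaf, check the following conditions.

- The type 1 counter of each listed task $i$ is at most $k_i$, and is zero if $t\notin I_i$.
- Each node containing $t$ has exactly one nonzero counter of type 2. It equals one and belongs to the piece containing $t$.
- The allocations and reservations so specified obey (2).
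- The listed tasks arriving at $t$ belong to distinct bags.

Every task arriving at $t$ belongs to a node containing $t$, so its plan is known at this leaf. From each unused bag with arrival time $t$, choose at most one pooled task and its numbers $D_{i,R}$, so that the contributions add up to the type 3 counters. The best choice is found by processing the bags one at a time and storing the best value for each vector of partial sums. Add the values of the listed tasks arriving at $t$. An impossible entry has value $-\infty$.

These checks are exactly the conditions of Definition 3 and the bag constraints, so the entry of the root is the required optimum.

A node has at most $(n+1)^M(d+1)^{O(N_1|Z|^2)}$ plans. Each plan has at most $M+N_1|Z|^2+N_2$ counters, and each counter is a multiple of $\omega$ in $[0,2Cd]$. An entry involves at most $H$ plans. Thus all tables and enumerations have size $2^{\mathrm{poly}(\log(nCd)/\epsilon)}$. ∎

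*Proof of Theorem 1.* Apply Proposition 2 to an optimal set, with $\epsilon/3$ in place of $\epsilon$. The resulting subset respects the bags. Proposition 3 finds a structured set that is at least as valuable. It is feasible by Proposition 1, and a maximum flow gives its schedule. ∎

**Remarks.** The algorithm never computes an aligned schedule or its dips, which appear only in the analysis. Some restriction on bags is necessary. If alternatives may have unrelated windows, the problem contains job interval selection, which is APX-hard on one machine [21].

## 4 Applications

Consider $n$ users. User $i$ has an arrival time, a workload and a parallelism bound, and obtains value $v_i(t)\ge0$ if the result is delivered at slot $t$. The function $v_i$ is non-increasing. This is the valuation model of [2], extended by arrival times.

**Proposition 4.** *Suppose that arrival times, workloads and parallelism bounds are public and the functions $v_i$ are private. There is a deterministic, individually rational mechanism, truthful in dominant strategies, that obtains $1-\epsilon$ times the optimal welfare with $2^{\mathrm{poly}(\log(nCd)/\epsilon)}$ operations.*

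*Proof.* Give each user a bag with one task of value $v_i(t)$ for each achievable deadline $t$. Deliver the result at the selected deadline. Theorem 1 gives the welfare guarantee.

The family of structured sets does not depend on the values, and Proposition 3 optimizes over it exactly. We can therefore use VCG payments on this fixed range [20]. Charge each user the best welfare of the others within the range, minus their welfare in the chosen outcome.

A user's utility is then the welfare of the outcome, evaluated with that user's true values and the others' reports, minus a term independent of the user's report. Truthful reporting maximizes this utility and makes it nonnegative. ∎

In particular, both the value and the deadline of a task may be private. Bags also cover tasks whose workload depends on a parallelism bound chosen by the scheduler: use one task for each choice.

## 5 Binary Data: Part I

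We prove Theorem 2 by a reduction from maximum independent set in cubic graphs. For some constant $\gamma>0$, that problem is NP-hard to approximate within $1-\gamma$ [19].

Each vertex becomes a long task with its own scale of parallelism and its own tolerance for interruptions. A short task can then conflict with one chosen vertex task, because narrower vertex tasks run beside it and wider ones can afford to wait. The conflicts form the graph in which each edge is subdivided twice, as in [23].

**Construction.** Let the vertices be $1,\dots,\nu$. Put
$$F=sg,\qquad h_j=8^j,\qquad \bar h_j=\sum_{1\le l<j}h_l<\frac{h_j}7,\qquad \ell_j=F\cdot8^j,$$
$$\Delta=\bar h_{\nu+1}\ell_\nu,\qquad k=3\Delta,\qquad C=gk.$$
The horizon is a sequence of disjoint blocks. Each edge $e=\{i,j\}$ with $i<j$ has two adjacent blocks $B_e$ and $B_e'$. Let $\Lambda$ be the total length of these edge blocks. One final block follows them.

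| Block | Length $\ell$ | Free area $f$ | Value of each filler |
|---|---|---|---|
| $B_e$ | $\ell_i$ | $\Delta+\bar h_i\ell_i$ | $2$ |
| $B_e'$ | $\ell_j-\ell_i$ | $\Delta+\bar h_j\ell_j-\bar h_i\ell_i$ | $2$ |
| final | $s\Lambda$ | $0$ | $\nu$ |

There are three kinds of tasks.

- **Fillers.** Each block has $F$ fillers. Their window is the block, their workload is $(C\ell-f)/F$, and their parallelism bound is $k$.
- **Switches.** Switch $(e,i)$ has window $B_e$ and workload $\Delta$. Switch $(e,j)$ has window $B_e\cup B_e'$ and workload $2\Delta$. Both have parallelism bound $k$ and value $1$.
- **Vertex tasks.** Task $j$ has the whole horizon as its window, parallelism bound $h_j$, workload $h_j(\Lambda-\ell_j/2)$ and value $1$.

For fixed $s$ and $g$, all numbers are integers with $O(\nu)$ bits. At full parallelism a filler needs at most $\ell/s$ slots, a switch needs one slot, and a vertex task needs at most $\Lambda$ slots. The slackness is therefore at least $s$.

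We use two properties of the construction.

1. If the fillers of an edge block run at constant rates, they leave $f/\ell\ge\bar h_{\nu+1}$ in every slot. This is enough for all vertex tasks together.
2. The window of switch $(e,x)$ has length $\ell_x$. The fillers and this switch leave an area of exactly $\bar h_x\ell_x$ in it.

**From an independent set to a schedule.** Let $U$ be independent. Select all fillers, the vertex tasks of $U$, and for each edge $e$ one switch $(e,x)$ with $x\notin U$.

Run the fillers at constant rates. Let each selected switch $(e,x)$ use all remaining capacity in its window except $\bar h_x$ per slot. This is exactly its workload.

A vertex task $j\in U$ pauses in the windows of selected switches $(e,x)$ with $x<j$. It runs at full rate in the other parts of the edge blocks until it finishes. The tasks that run beside $(e,x)$ have indices below $x$, so they fit. The pauses of task $j$ total at most $3\sum_{x<j}\ell_x<\ell_j/2$, so it does finish.

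By Lemma 1 the set is feasible. Its value is $\Phi+|U|$, where $\Phi=7F\nu+3\nu/2$.

**From a schedule to an independent set.** We may assume that all fillers are selected. If a final filler is missing, remove all vertex tasks and add the missing final fillers. If a filler of edge $e$ is missing, remove the switches of $e$ and add its missing fillers. Neither change loses value, and feasibility is preserved by property 1.

The two switches of $e=\{i,j\}$ cannot then both be selected, because $3\Delta>2\Delta+\bar h_j\ell_j$. Nor can switch $(e,x)$ be selected together with vertex task $x$. By property 2, that task would receive at most
$$h_x(\Lambda-\ell_x)+\bar h_x\ell_x<h_x(\Lambda-\ell_x/2).$$

Let $U$ be the set of selected vertices, and let $e(U)$ be the number of edges within $U$. The value is at most $\Phi+|U|-e(U)$. Removing one endpoint of each such edge leaves an independent set of size at least $|U|-e(U)$.

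**The gap.** The optimum is $\Phi$ plus the independence number, and is at most $10F\nu$. A cubic graph has independence number at least $\nu/4$. A ratio of $1-\gamma/(40F)$ would therefore give a $(1-\gamma)$-approximate independent set. This proves Theorem 2 with $\gamma_0=\gamma/40$. ∎

## 6 Binary Data: Part II

We now prove Theorem 3. With extra machines, a task can skip intervals that are very short compared with its laxity. What remains has a decomposition of logarithmic depth, regardless of the sizes of the numbers.

### 6.1 Notation

Assume $\epsilon\le1$ and identify slot $t$ with the real interval $[t-1,t)$. The endpoints of the windows cut time into at most $2n$ *cells*.

An *item* $(h,E,\mu)$ consists of a height $h$, a union of cells $E$ and an allowance $\mu\ge0$. To *serve* it is to give it rates in $[0,h]$ on $E$ with total work at least $h(|E|-\mu)$. Put
$$\psi(X)=h(|X\cap E|-\mu)^+.$$
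As in Lemma 1, a collection of items can be served under a profile $c$ that is constant on cells if and only if $\sum\psi(X)\le\int_Xc$ for all finite unions of intervals $X$. Put $\eta=\epsilon^2/(4n)$.

**Lemma 6.** *In polynomial time we can compute an item $(h_i,E_i,\mu_i)$ for each task. The height $h_i$ is a multiple of $\epsilon C/n$, and $E_i$ is the nonempty union of the cells of $I_i$ of length at least $\eta\mu_i$. Moreover:*

- *(a) the capacity used to serve item $i$ suffices to complete task $i$;*
- *(b) the items of a feasible set can be served under $(1+6\epsilon)C$;*
- *(c) in a feasible set, the items containing any given cell have total height at most $WC$, where $W=O(\epsilon^{-1}\log(2n/\epsilon))$.*

**Lemma 7.** *In polynomial time we can arrange the cells in a rooted tree with $H'=O(\log(2n))$ levels, so that each $E_i$ contains a cell that is an ancestor of all its other cells.*

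Assign task $i$ to this cell. Let $\mathcal T_u$ be the set of tasks assigned to cell $u$, and let $V_u$ be the union of the cells in the subtree of $u$.

### 6.2 Algorithm Design

**Boxes.** Let $\mathcal S$ be optimal, and put $\theta=\epsilon C/H'$. A task of $\mathcal T_u$ has three coordinates: the left end of $I_i$, its right end, and $\mu_i$.

Partition the values occurring in each coordinate into consecutive *ranges*. Each range is either a single value or carries total height at most $\theta$ in $\mathcal S\cap\mathcal T_u$. By Lemma 6(c), a greedy partition needs at most $2WC/\theta+1$ ranges.

A *box* $B$ is a product of three ranges. Its item is defined as follows.

- $h_B$ is the total height of the tasks of $\mathcal S\cap\mathcal T_u$ in $B$.
- $\mu_B$ is the smallest allowance in its range.
- $E_B$ consists of the cells of $V_u$ that have length at least $\eta\mu_B$ and lie between the smallest left end and the largest right end in its ranges.

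Every task of $\mathcal T_u$ in $B$ has $E_i\subseteq E_B$ and $\mu_i\ge\mu_B$. Hence any such tasks of total height at most $h_B$ satisfy $\sum_i\psi_i\le\psi_B$. They can therefore be served within the capacity used to serve $B$.

**The cost of boxes.** For a task $i$ in $B$ and any $X$,
$$(|X\cap E_B|-\mu_B)^+\le(|X\cap E_i|-\mu_i)^++|X\cap(E_B\setminus E_i)|+\big|[\mu_B,\mu_i)\cap[0,|X\cap V_u|]\big|.\tag{6}$$
Multiply by $h_i$ and sum over $\mathcal S\cap\mathcal T_u$.

A cell $e$ lies in $E_B\setminus E_i$ only if, in one coordinate, the range of $i$ has several values and its convex hull contains a number determined by $e$. That number is the left end of $e$, its right end, or $|e|/\eta$. Each coordinate has at most one such range, and it carries height at most $\theta$. So the second terms in (6) contribute at most $3\theta|X\cap V_u|$.

Similarly, a fixed number lies in $[\mu_B,\mu_i)$ for tasks of total height at most $\theta$. So the third terms contribute at most $\theta|X\cap V_u|$.

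Each cell belongs to at most $H'$ of the sets $V_u$. Summing over $u$ and using Lemma 6(b), all boxes can be served under $(1+10\epsilon)C$.

**Discretization.** Write the rate of $B$ in a cell $e\subseteq E_B$ as $h_B(1-p_{B,e}/|e|)$, where $0\le p_{B,e}\le|e|$ and $\sum_ep_{B,e}\le\mu_B$. Put $K=\lceil H'W/(\epsilon\eta)\rceil$ and round each $p_{B,e}$ down to a multiple of $\mu_B/K$. If $\mu_B=0$, no rounding is needed.

Since $|e|\ge\eta\mu_B$, the rate grows by at most $h_B/(K\eta)$. The total increase in a cell is at most $H'WC/(K\eta)\le\epsilon C$.

**Dynamic program.** A *guess* for $u$ consists of three partitions of the size above and the heights of the boxes. The heights are multiples of $\epsilon C/n$ and total at most $WC$. The value of a guess is obtained by filling each box optimally with tasks of $\mathcal T_u$. This is a knapsack problem with polynomially bounded integer capacity.

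A state at $u$ records the guesses of its proper ancestors. For each of their boxes, it also records how many of the $K$ units of allowance may be spent in $V_u$.

At $u$, enumerate a guess and the units spent in the cell $u$, and check that the load there is at most $(1+11\epsilon)C$. Then divide the remaining units among the children, processing them one at a time. There are $2^{\mathrm{poly}(\log n,1/\epsilon)}$ states and transitions.

The boxes of $\mathcal S$ give a solution of value at least $v(\mathcal S)$. By Lemma 6(a), every solution gives a set of tasks that is feasible under $(1+11\epsilon)C$. After rounding this capacity up, an integral flow on the cells and the wrap-around rule within each cell give a compactly described integer schedule. Replacing $\epsilon$ by $\epsilon/11$ proves Theorem 3. ∎

## 7 Conclusion

Welfare maximization for malleable tasks with arrival times has a QPTAS when the number of machines and the horizon are quasi-polynomially bounded. The scheme needs no slackness and allows values that depend on the completion time. With binary data the problem is APX-hard, although for fixed deadlines $\lceil(1+\epsilon)C\rceil$ machines recover the optimum in quasi-polynomial time. We leave open whether either algorithm can be made polynomial for fixed $\epsilon$.

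## Appendix

*Proof of Lemma 1.* Use the network of [7]. It has an arc of capacity $D_i$ from the source to task $i$, an arc of capacity $k_i$ from $i$ to each slot of $I_i$, and an arc of capacity $c(t)$ from slot $t$ to the sink. By the max-flow min-cut theorem, (a) is equivalent to
$$\sum_{i\in\mathcal A}D_i\le\sum_{i\in\mathcal A}k_i|I_i\setminus X|+\sum_{t\in X}c(t)\qquad\text{for all }\mathcal A,X.$$
Optimizing over $\mathcal A$ gives (b), and optimizing over $X$ gives (c).

For integer data and $c<C+1/d$, the left side of (b) is an integer smaller than $C|X|+1$. So (b) holds for $C$, and an integral maximum flow is a schedule. ∎

*Proof of Lemma 2.* Among sets $X$ of size $t$, the prefix $[1,t]$ minimizes every $|I_i\setminus X|$. Part (i) therefore follows from Lemma 1(b).

For (ii), fix $\mathcal A$ and put $\kappa(t)=\sum_{i\in\mathcal A:\,t\in I_i}k_i$. This function is non-increasing, so $\{t:\kappa(t)\ge z\}$ is a prefix, of some length $t_z$. For every profile $c'$,
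$$\sum_t\min\{c'(t),\kappa(t)\}=\int_0^\infty\big(t_z-G_{c'}(z,t_z)\big)\,dz.$$
The left side is concave in $c'$. By the hypothesis, its value at $(1-\beta)c_1+\beta c_2$ is thus at least its value at $c$. Apply Lemma 1(c). ∎

*Proof of Lemma 3.* Choose a real-valued schedule that minimizes $\sum_{i,t}y_i(t)^2$. Suppose that $t,q\in I_i\cap I_j$, $y_i(t)<y_i(q)$ and $y_j(t)>y_j(q)$. Move a small amount of task $i$ from $q$ to $t$, and the same amount of task $j$ from $t$ to $q$. All constraints are preserved and the objective decreases, a contradiction. ∎

*Proof of Lemma 6.* Task $i$ is the item $(k_i,I_i,\lambda_i)$, where $\lambda_i=|I_i|-D_i/k_i$ is its laxity. Put
$$\mu_i=\frac{\lambda_i}{1+\epsilon},\qquad k_i'=\frac{D_i}{|I_i|-\mu_i}\le k_i,\qquad k_i''=\min\{k_i,(1+\epsilon)k_i'\}.$$
Let $h_i$ be $k_i''$ rounded up to a multiple of $\epsilon C/n$. The longest cell of $I_i$ has length at least $|I_i|/(2n)$, so it belongs to $E_i$.

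(a) The omitted cells have total length at most $\epsilon^2\mu_i/2$. Scaling the rates by $k_i''/h_i$ respects the parallelism bound and gives work at least
$$k_i''\big(|I_i|-(1+\epsilon^2/2)\mu_i\big).$$
If $k_i''=k_i$, this is at least $k_i(|I_i|-\lambda_i)=D_i$. Otherwise, since $|I_i|-\mu_i\ge\epsilon\mu_i$, it is at least $(1+\epsilon)(1-\epsilon/2)D_i\ge D_i$.

(b) Let $X$ be a finite union of intervals. Consider a queue that receives fluid at rate $1+\epsilon$ during $X$ and serves it at rate one. Its busy set contains $X$ and has length $(1+\epsilon)|X|$. Let $Y$ be the union of this set and the corresponding set for reversed time. Then $|Y|\le(1+2\epsilon)|X|$.

If an interval $I$ contains a point outside $Y$, both queues are empty there. Using the forward queue before that point and the backward queue after it gives $|Y\cap I|\ge(1+\epsilon)|X\cap I|$. Hence
$$k_i(|Y\cap I_i|-\lambda_i)^+\ge k_i'(|X\cap I_i|-\mu_i)^+$$
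when $I_i\not\subseteq Y$. The inequality also holds when $I_i\subseteq Y$, since its left side is then $D_i$. For a feasible set $\mathcal S$ we obtain
$$\sum_{i\in\mathcal S}k_i'(|X\cap I_i|-\mu_i)^+\le C|Y|\le(1+2\epsilon)C|X|.\tag{7}$$
Now (b) follows from $E_i\subseteq I_i$ and $h_i\le(1+\epsilon)k_i'+\epsilon C/n$.

(c) If a cell $u$ lies in $E_i$, then $w_i=\max\{|u|,\lambda_i\}$ lies between $|u|$ and $2|u|/\eta$. Divide these tasks into $O(\log(1/\eta))$ classes, each of the form $w\le w_i<2w$.

For one class, let $X$ be an interval of length $4w$ centered in $u$. Each of its tasks has $|X\cap I_i|\ge\min\{2w,|I_i|\}\ge w_i$ and $w_i-\mu_i\ge\epsilon w/2$. By (7), the class has $\sum k_i'\le24C/\epsilon$. Summing over the classes proves (c). ∎

*Proof of Lemma 7.* Join two cells by an edge if every cell between them is strictly shorter than both. Two edges cannot cross. Indeed, edges $e_1e_3$ and $e_2e_4$ with $e_1<e_2<e_3<e_4$ would give both $|e_2|<|e_3|$ and $|e_3|<|e_2|$. The graph is therefore outerplanar.

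Every subgraph then has treewidth at most two. So it has a nonempty set of at most three vertices whose removal leaves components of at most half its size. Place this set on a path and hang recursively constructed trees for the components below it. The tree has $O(\log(2n))$ levels, and every connected set of cells contains an ancestor of all its other members.

Consecutive cells of $E_i$ are adjacent in the graph, because the cells between them are shorter than $\eta\mu_i$. Thus $E_i$ is connected. ∎
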